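# THE MAXIMUM PRINCIPLE FOR THE HEAT EQUATION WITH SCALAR CONTROL: A SHARP THRESHOLD FOR POINT TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time optimal problem for $y_t=y_{xx}+b(x)u(t)$ in $0<x<\pi$, with Dirichlet boundary conditions, $|u|\le1$ and a point target $\sum c_n\sin nx$. The sine coefficients of $b$ are assumed nonzero with $\log|b_n|=o(n^2)$. We prove Pontryagin's maximum principle when $\limsup n^{3/2}e^{\pi n}|c_n/b_n|<2^{7/4}$, allowing a closed convex state constraint with nonempty interior. The constant is best possible. With zero initial state and no state constraint, there are targets for which the upper limit equals $2^{7/4}$ and the unique optimal control chatters exactly on any prescribed closed set of times containing the arrival time.

*Keywords:* heat equation, maximum principle, time optimal controls, state constraints, moment problems.

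**1. Introduction.** Consider the problem of driving the system

$$y_t=y_{xx}+b(x)u(t)\quad(0<x<\pi),\qquad y(t,0)=y(t,\pi)=0,\qquad |u(t)|\le 1\tag{1.1}$$

in minimum time from an initial state $\zeta$ to a target $\bar y=\sum c_n\sin nx$, where $b=\sum b_n\sin nx$. Fattorini [8, §8] obtained the maximum principle for this problem, state constraints included, for targets in a space $D(K)$ whose elements satisfy $c_n/b_n=O(n^{-4-\alpha}e^{-\pi n})$ with $\alpha>0$. He deduced that, if the state constraint is not saturated, switching points can accumulate only at the arrival time.

The space $D(K)$ comes from an estimate for a biorthogonal sequence, so it is not clear how much of this hypothesis belongs to the problem and how much to the method. Exactly what decay of $c_n/b_n$ guarantees the maximum principle, and what becomes of the switching points when the guarantee ends?

The answer depends on the size of

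$$\gamma(\bar y)=\limsup_{n\to\infty}\,n^{3/2}e^{\pi n}\,|c_n/b_n|.\tag{1.2}$$

Under the standing assumptions of Section 2, the maximum principle holds whenever $\gamma(\bar y)<2^{7/4}$ (Theorem 4.1). For each finite $\Gamma\ge2^{7/4}$ it fails for some target with $\gamma(\bar y)=\Gamma$, even with $\zeta=0$ and no state constraint (Theorem 6.1). The transition is abrupt. Without state constraints, an optimal control below the threshold is a step function away from the arrival time. At the threshold it may take both values $\pm1$ on sets of positive measure in every interval.

For systems with full control, Fattorini constructed optimal controls that violate the maximum principle; see [9], [10]. For boundary control of the heat equation, the bang-bang property was proved by Schmidt [17] under a slackness hypothesis on the target, and by Mizel and Seidman [16] without it. That property does not restrict the switching set. Switching points for a terminal tracking cost are studied in [5], and Christof [4] gives an example with infinitely many. They accumulate only at the final time, and the maximum principle holds in that example. The states reachable with $L^2$ boundary controls are now known exactly; see [13], [14], and [12] for the cost of reaching them. These results concern linear spaces of targets, whereas the threshold found here is proportional to the bound on the control. We know of no earlier sharp decay condition for the maximum principle.

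Both halves of the result come from square waves with phase close to $\pi^2/(2s)$, where $s$ is the time remaining. In Section 3 such a wave is used to solve a moment problem with room to spare in the control bound, which gives the maximum principle in Section 4. In Section 5 we show that a wave whose phase lags by an unbounded amount, however slowly growing, is time optimal. It stays so when finitely many switching points are inserted, and Section 6 iterates this insertion.

**2. Preliminaries.** Let $E=C_0[0,\pi]$ and let $S(t)$ be the Dirichlet heat semigroup in $E$. The functions $b,\zeta,\bar y\in E$ have sine coefficients $b_n,\zeta_n,c_n$. We assume throughout that

$$b_n\ne0\quad(n\ge1),\qquad \log|b_n|=o(n^2).\tag{2.1}$$

The second condition is implicit in the requirement $S(t)E\subseteq D(K)$ of [8]. A measurable control is *admissible* if $|u|\le1$ a.e., and its trajectory is

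$$y(t,u)=S(t)\zeta+\int_0^tS(t-r)b\,u(r)\,dr .$$

Since $S(\cdot)b$ is continuous, $u\mapsto y(\cdot,u)$ is continuous from the admissible controls, with the weak\* topology of $L^\infty(0,T)$, into $C([0,T];E)$. In particular, the trajectories form a compact set.

The state constraint is $y(t,u)\in M$, where $M\subseteq E$ is closed and convex with nonempty interior. The case $M=E$ is allowed. An admissible $\bar u$ is *time optimal*, with optimal time $\bar t>0$, if its trajectory stays in $M$ and reaches $\bar y$ at time $\bar t$, and no admissible control achieves this earlier.

Write $e_n(s)=e^{-n^2s}$ and $m_n(v)=\int_0^\infty e_nv\,ds$, functions given in a finite interval being extended by zero. If $v(s)=u(T-s)$, the condition $y(T,u)=\bar y$ is equivalent to

$$m_n(v)+e^{-n^2T}\zeta_n/b_n=c_n/b_n\qquad(n\ge1).\tag{2.2}$$

The *chattering set* of a function in $[0,T]$ consists of the points having no relative neighborhood in which the function agrees a.e. with a step function with finitely many jumps. It is closed.

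Let $\mathcal P(k,N)$ be the real span of $e_k,\dots,e_N$, let $\mathcal P$ be the union of these spaces, and let $a_n(p)$ be the coefficient of $e_n$ in $p$. We use three known results.

(A) *Descartes' rule* [1, Chapter 3]. The number of real zeros of a nonzero $p\in\mathcal P$, counted with multiplicity, does not exceed the number of sign changes in its coefficients.

Hence, for any list $Z$ of $N-k$ real numbers (repetitions allowed), there is an element of $\mathcal P(k,N)$, unique up to a factor, whose real zeros are exactly $Z$. Its coefficients are nonzero and alternate in sign. It follows that a nonzero element of $\mathcal P$ orthogonal in $L^2(0,\infty)$ to $d$ consecutive $e_n$ changes sign at least $d$ times in $(0,\infty)$.

(B) *Biorthogonal functions* ([7], [11]; see [8, (8.6)]). For every $\ell>0$ there are $\phi_n\in L^\infty(0,\ell)$ with $m_j(\phi_n)=\delta_{jn}$ and $\|\phi_n\|_\infty\le C_\ell\,n^3e^{\pi n}$.

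Consequently,

$$|a_n(p)|\le C_\ell\,n^3e^{\pi n}\|p\|_{L^1(0,\ell)}\qquad(p\in\mathcal P).\tag{2.3}$$

By translation, each fixed coefficient is bounded by a multiple of the $L^1$ norm over any fixed subinterval of $(0,\infty)$. Also, a sequence in $\mathcal P$ bounded in $L^1(0,\ell)$ has a subsequence converging, coefficientwise and locally uniformly in $s>0$, to a Dirichlet series $\sum a_ne_n$ with $a_n=O(n^3e^{\pi n})$. The limit is integrable by Fatou's lemma.

(C) *The Remez inequality of Borwein and Erdélyi* ([2], with $x=e^{-s}$). Given $T,\eta>0$ there is $C$ such that

$$\sup_{s\ge T}|p(s)|\le C\sup_{s\in A}|p(s)|$$

for all $p\in\mathcal P$ and all sets $A\subseteq[0,T]$ of measure at least $\eta$.

**3. The moment problem with bounded controls.** Summing the biorthogonal series solves $m_n(w)=d_n$ when $\sum n^3e^{\pi n}|d_n|<\infty$. The following result has the best possible power of $n$ and the best possible constant (Remark 7.1).

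**Theorem 3.1.** *Let $\kappa,\ell>0$ and let $\{d_n\}$ be a real sequence with*

$$\limsup_{n\to\infty} n^{3/2}e^{\pi n}|d_n|<2^{7/4}\kappa .$$

*Then there exists $w\in L^\infty(0,\ell)$ such that $m_n(w)=d_n$ for all $n\ge1$ and $|w|\le\kappa$ a.e. in $(0,\ell/2)$.*

The proof needs two lemmas. The first says that alternating moments are the hardest to produce. Arguments of this type are classical for polynomials (compare [6]), and the duality used is that of the Markov moment problem [15].

**Lemma 3.2.** *Let $|v|\le1$ in $(0,\ell)$ and assume that $|d_n|\le(-1)^nm_n(v)$ for $n\ge k$. Then there exists $w$ with $|w|\le1$ in $(0,\ell)$ and $m_n(w)=d_n$ for $n\ge k$.*

*Proof.* Let $L$ be the norm of the functional $p\mapsto\sum a_n(p)d_n$ on $\mathcal P(k,N)\subset L^1(0,\ell)$, and let $p_0$ be an element of norm one where it takes the value $L$. By the Hahn–Banach theorem there is $w_N$ with $\|w_N\|_\infty=L$ and $m_n(w_N)=d_n$ for $k\le n\le N$. Since $\int p_0w_N=L$, we have $w_N=L\operatorname{sign}p_0$ a.e.

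Suppose $p_0$ changes sign at $r\le N-k$ points of $(0,\ell)$. Take $p\in\mathcal P(k,k+r)$ with exactly these zeros and with $pp_0\ge0$ in $(0,\ell)$. Its coefficients alternate, so that

$$L\|p\|_1=\int_0^\ell pw_N\,ds=\sum a_n(p)d_n\le\sum|a_n(p)|\,|m_n(v)|=\Big|\int_0^\ell pv\,ds\Big|\le\|p\|_1 .$$

Thus $L\le1$. A weak\* limit point of $\{w_N\}$ has the required properties. ∎

Below, $\omega=e^{-i\pi/4}$ and $\rho_n=\pi/(\sqrt2\,n)$.

**Lemma 3.3.** *Let $0<\delta\le1$. Let $\psi$ be analytic in a neighborhood of the sector $D=\{\rho e^{-i\varphi}:0<\rho\le\delta,\ 0\le\varphi\le\pi/4\}$ and real in $(0,\delta]$, with $|s\psi'(s)|\le1/\delta$ in $D$. Define*

$$\theta(s)=\frac{\pi^2}{2s}-\psi(s),\qquad v_\psi(s)=\operatorname{sign}\cos\theta(s)\quad(0<s<\delta).$$

*Then, as $n\to\infty$,*

$$m_n(v_\psi)=2^{7/4}(-1)^nn^{-3/2}e^{-\pi n}\Big(\operatorname{Re}e^{-i\pi/8-i\psi(\omega\rho_n)}+o(1)\Big).\tag{3.1}$$

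*Proof.* Integration along arcs gives $|\operatorname{Im}\psi(\rho e^{-i\varphi})|\le\varphi/\delta$, so $e^{-i\psi}$ is bounded in $D$. Since $(\pi^2/2)\sin\varphi\ge\sqrt2\,\pi\varphi\ge4\varphi$, we also have

$$\operatorname{Im}\theta(\rho e^{-i\varphi})\ge3\varphi/\rho .\tag{3.2}$$

In $(0,\delta)$ we have $\theta'(s)\le-3/s^2$. The Fourier series of $\operatorname{sign}\cos$ has uniformly bounded partial sums, hence

$$m_n(v_\psi)=\frac4\pi\sum_{l=1,3,5,\dots}\frac{(-1)^{(l-1)/2}}{l}\operatorname{Re}\int_0^\delta e^{-n^2s+il\theta(s)}\,ds .\tag{3.3}$$

The integrands are bounded in $D$ by (3.2). We may therefore replace $[0,\delta]$ by the segment $[0,\omega\delta]$ followed by the arc from $\omega\delta$ to $\delta$.

By (3.2), the $l$-th integral over the arc has modulus at most $l^{-1}e^{-n^2\delta/\sqrt2}$. The arcs thus contribute $O(e^{-n^2\delta/\sqrt2})$ to (3.3). On the segment, $\operatorname{Im}\theta\ge3\pi/(4\rho)\ge3\pi/4$. There the sum of the moduli of the integrands with $l\ge3$ is at most

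$$C\exp\Big(-\frac{n^2\rho}{\sqrt2}-\frac{9\pi}{4\rho}\Big)\le C\exp\big(-3n(\pi/\sqrt2)^{1/2}\big)\le Ce^{-4n}.$$

Both contributions are negligible in (3.1).

There remains the integral over the segment with $l=1$. Substituting $s=\omega\rho_ne^x$, we write it as

$$\omega\rho_n\int_{-\infty}^{\log(\delta/\rho_n)}e^{-(1-i)\pi n\cosh x}\,e^{x}\,e^{-i\psi(\omega\rho_ne^x)}\,dx .$$

Set $x=\xi/\sqrt n$. We have $n(\cosh x-1)\ge\xi^2/2$ and $|\psi(\omega\rho_ne^x)-\psi(\omega\rho_n)|\le|x|/\delta$. By dominated convergence the expression equals

$$\omega\rho_nn^{-1/2}(-1)^ne^{-\pi n}\Big(e^{-i\psi(\omega\rho_n)}\int_{-\infty}^\infty e^{-(1-i)\pi\xi^2/2}\,d\xi+o(1)\Big).$$

The Gaussian integral is $2^{1/4}e^{i\pi/8}$. Since $(4/\pi)(\pi/\sqrt2)\,2^{1/4}=2^{7/4}$, (3.1) follows. ∎

*Proof of Theorem 3.1.* By scaling we may assume $\kappa=1$. Lemma 3.3 with $\psi=-\pi/8$ and $\delta=\min(1,\ell)$ shows that $|d_n|\le(-1)^nm_n(v_\psi)$ for all $n$ from some $k$ on. Lemma 3.2 then gives a function bounded by 1 with the required moments for $n\ge k$. By (B) and a translation, there is a biorthogonal sequence of bounded functions supported in $[\ell/2,\ell]$. Adding a combination of its first $k-1$ elements corrects the remaining moments. ∎

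**4. The maximum principle below the threshold.** Let $\mathbf M$ be the set of $y(\cdot)\in C([0,\bar t];E)$ with values in $M$. We identify the dual of $C([0,\bar t];E)$ with the finite signed Borel measures in $[0,\bar t]\times(0,\pi)$.

We say that $\bar u$ *satisfies the maximum principle* if there exist such a measure $\mu$ and a Dirichlet series $p=\sum a_ne_n$, convergent in $s>0$ and integrable in $(0,\bar t)$, with $(\mu,p)\ne0$ and

$$\langle\mu,\,y(\cdot)-y(\cdot,\bar u)\rangle\le0\qquad(y(\cdot)\in\mathbf M),\tag{4.1}$$

$$\sigma(t)\bar u(t)=\min_{|v|\le1}\sigma(t)v\qquad\text{a.e. in }(0,\bar t),\tag{4.2}$$

where

$$\sigma(t)=p(\bar t-t)+\int_{[t,\bar t]\times(0,\pi)}(S(r-t)b)(x)\,\mu(dr\,dx).\tag{4.3}$$

This is the conclusion of [8, Theorem 3.1] written out for (1.1). In the notation used there, $p(s)=B^*S(s)^*z$, with $z$ the final value of the costate.

**Theorem 4.1.** *Assume (2.1), let $\zeta\in E$, and let $M$ be closed and convex with nonempty interior. If $\gamma(\bar y)<2^{7/4}$, every time optimal control satisfies the maximum principle.*

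*Proof.* We follow the scheme of [8], separating at times earlier than $\bar t$ and passing to the limit. In place of a ball in $D(K)$ we use a slackness property, in the spirit of [17]. By Theorem 3.1 there exist $0<\kappa<1$ and $w\in L^\infty(0,\bar t/2)$ with

$$m_n(w)=c_n/b_n\quad(n\ge1),\qquad|w|\le\kappa\ \text{ a.e. in }(0,\bar t/4).\tag{4.4}$$

Take $\bar t/2<t_j<\bar t$ with $t_j\to\bar t$, and give $\mathbb R^{\mathbb N}$ the product topology. In $C([0,t_j];E)\times\mathbb R^{\mathbb N}$ consider the pairs

$$\big(y(\cdot,u),\ \{y_n(t_j,u)/b_n\}\big)\qquad(u\text{ admissible}),$$

where $y_n$ denotes the $n$-th sine coefficient. They form a compact convex set. By optimality, it is disjoint from the closed convex set of pairs $(y(\cdot),\{c_n/b_n\})$ with $y(\cdot)$ taking values in $M$.

The two sets can be strictly separated, and continuous linear functionals on $\mathbb R^{\mathbb N}$ are finite sequences. We obtain a measure $\mu_j$, extended by zero for $t>t_j$, and $p_j\in\mathcal P$, such that $\|\mu_j\|+\|p_j\|_{L^1(0,\bar t)}=1$ and

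$$\langle\mu_j,y(\cdot)-y(\cdot,u)\rangle+\int_0^{\bar t}p_jw\,ds\le R(p_j,t_j)+\int_0^{t_j}p_j(s)u(t_j-s)\,ds\tag{4.5}$$

for all $y(\cdot)\in\mathbf M$ and all admissible $u$. Here

$$R(p,t)=\sum_n a_n(p)e^{-n^2t}\zeta_n/b_n .$$

Pass to a subsequence such that $\mu_j\to\mu$ weakly\* and $p_j\to p$ as described after (2.3). By (2.1), (2.3) and dominated convergence, $R(p_j,t_j)\to R(p,\bar t)$.

Suppose $(\mu,p)=0$. Then $\langle\mu_j,y(\cdot,u)\rangle\to0$ uniformly in $u$, because the trajectories form a compact set. Also, $p_j\to0$ uniformly in $[\bar t/4,\bar t]$. Let $M$ contain the closed ball of center $y_0$ and radius $\varepsilon>0$. In (4.5) choose $u(t_j-s)=-\operatorname{sign}p_j(s)$, and take the supremum over all $y(\cdot)$ with values in this ball. Using (4.4) we get

$$\varepsilon\|\mu_j\|+(1-\kappa)\|p_j\|_{L^1(0,\bar t)}\le o(1),$$

which contradicts the normalization. Hence $(\mu,p)\ne0$.

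Now fix an admissible $u$ and $0<\delta<\bar t/4$. Replace $u(t)$ by $w(t_j-t)$ in $t_j-\delta<t<t_j$. The new control is admissible, and its trajectory is within $2\delta\|b\|$ of $y(\cdot,u)$. When it is used in (4.5), the two integrals over $(0,\delta)$ cancel. Letting $j\to\infty$ and then $\delta\to0$, we obtain

$$\langle\mu,y(\cdot)-y(\cdot,u)\rangle+\int_0^{\bar t}pw\,ds\le R(p,\bar t)+\int_0^{\bar t}p(s)u(\bar t-s)\,ds .\tag{4.6}$$

On the other hand,

$$\int_0^{\bar t}pw\,ds=R(p,\bar t)+\int_0^{\bar t}p(s)\bar u(\bar t-s)\,ds .\tag{4.7}$$

Indeed, by (2.2) and (4.4) this holds with any $e_n$ in place of $p$. It then holds for the uniformly convergent series $p(\cdot+h)$, $h>0$, and $p(\cdot+h)\to p$ in $L^1$ as $h\to0$. Subtracting (4.7) from (4.6) gives

$$\langle\mu,y(\cdot)-y(\cdot,u)\rangle\le\int_0^{\bar t}p(\bar t-t)\big(u(t)-\bar u(t)\big)\,dt .$$

The choice $u=\bar u$ yields (4.1). The choice $y(\cdot)=y(\cdot,\bar u)$ and Fubini's theorem yield $\int_0^{\bar t}\sigma(u-\bar u)\,dt\ge0$ for all admissible $u$, which is (4.2). ∎

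As pointed out in [8, §5], $(\mu,p)\neq0$ does not by itself exclude $\sigma=0$. The next result covers two cases where this cannot happen.

**Corollary 4.2.** *Let $\bar u$ be time optimal under the hypotheses of Theorem 4.1.*

*(a) If its trajectory lies in $\operatorname{Int}(M)$, then $p\ne0$, $\bar u(t)=-\operatorname{sign}p(\bar t-t)$ a.e., and the chattering set of $\bar u$ is $\{\bar t\}$.*

*(b) If $\bar y\in\operatorname{Int}(M)$ and some admissible trajectory lies in $\operatorname{Int}(M)$ for $0\le t\le\bar t$, then $\sigma$ is not a.e. zero.*

*Proof.* In case (a), (4.1) forces $\mu=0$. Thus $p\ne0$, and analyticity of $p$ excludes chattering at any $t<\bar t$. If $\bar u$ were constant near $\bar t$, the left side of (2.2) would be asymptotic to $\pm n^{-2}$, contrary to $\gamma(\bar y)<\infty$.

In case (b), (4.1) shows that $\mu$ vanishes near $t=\bar t$. If $\sigma=0$ a.e., it follows that $p=0$. Fubini's theorem then gives $\langle\mu,y(\cdot,u)-y(\cdot,\bar u)\rangle=0$ for all admissible $u$. By (4.1), $\mu$ attains its maximum over $\mathbf M$ at an interior point. Hence $\mu=0$, a contradiction. ∎

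**5. Optimality by counting switching points.** We call a measurable $v:(0,T)\to\{-1,1\}$ *determinate* if every $w$ with $|w|\le1$ in $(0,T)$ and $m_n(w)=m_n(v)$ for all $n$ equals $v$ a.e.

If $v$ is determinate, $\zeta=0$ and $M=E$, then $\bar u(t)=v(T-t)$ is the unique time optimal control for the target $y(T,\bar u)$. Uniqueness at time $T$ follows from (2.2). A control arriving at a time $T'<T$, reversed and extended by zero to $(T',T)$, would have the same moments as $v$ and would differ from $v$.

**Theorem 5.1.** *Let $v:(0,T)\to\{-1,1\}$ change sign at the points $T>s_1>s_2>\cdots\to0$ and be constant in the complementary intervals. If*

$$\frac{\pi}{2s_j}-j\to+\infty,\tag{5.1}$$

*then $v$ is determinate.*

The proof constructs elements of $\mathcal P$ which have the sign of $v$ except in a short interval $(0,s_J)$, where they are small in $L^1$. We begin with a form of the comparison principle for Descartes systems (see [1, Chapter 3]).

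**Lemma 5.2.** *(a) Let $p,q\in\mathcal P(k,N)$ be nonzero, with lists of $N-k$ real zeros that differ in a single entry, equal to $\rho$ for $p$ and to $\tau>\rho$ for $q$. Then*

$$|p(s)q(t)|\le|q(s)p(t)|\qquad(s\le\rho,\ t>\tau).$$

*(b) Let $p\in\mathcal P(k,N)$ and $q\in\mathcal P(k+1,N+1)$ be nonzero, with the same list of $N-k$ real zeros. Then $|p/q|$ is increasing in $\mathbb R$.*

*Proof.* Let $f=p/q$, with common zeros cancelled. In both cases $f$ is one-to-one. Indeed, if it took a value $c$ twice, the nonzero function $p-cq$ would have more zeros than (A) allows.

In case (a), $f$ has one simple zero, at $\rho$, and one simple pole, at $\tau$. We may assume $f>0$ outside $[\rho,\tau]$. If $f(s)>f(t)$, then $f$ would take the value $f(t)$ again in $(s,\rho)$. Hence $0\le f(s)\le f(t)$.

In case (b), $f$ is continuous and has no zeros, so $|f|$ is monotone. Since $a_k(p)\ne0$, we have $|f(s)|\to\infty$ as $s\to+\infty$. ∎

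The comparison will be with the Müntz–Legendre functions $q_{k,N}\in\mathcal P(k,N)$ (see [3]), whose Laplace transforms are

$$\frac1{\lambda+k^2}\prod_{n=k+1}^N\frac{n^2-\lambda}{n^2+\lambda}.$$

Plancherel's theorem and the residue at $-k^2$ give

$$\|q_{k,N}\|_{L^2(0,\infty)}\le1,\qquad a_k(q_{k,N})\ge1 .\tag{5.2}$$

The function $q_{k,N}$ is orthogonal to $e_{k+1},\dots,e_N$. By (A) it has exactly $N-k$ real zeros, all simple and positive. We number them starting from $k$:

$$\tau_k^{k,N}>\tau_{k+1}^{k,N}>\dots>\tau_{N-1}^{k,N}.$$

**Lemma 5.3.** *There is an absolute constant $j_0>0$ with the following property. For every $J$ and all sufficiently large $N$,*

$$\tau_j^{k,N}>\frac{\pi}{2(j+j_0)}\qquad(1\le k\le j\le J).$$

*Proof.* A nontrivial combination of $q_{k,N}$ and $q_{k+1,N}$ is orthogonal to $e_{k+2},\dots,e_N$. It has at least $N-k-1$ sign changes and at most $N-k$ zeros counted with multiplicity, hence no multiple zero. The Wronskian of the two functions therefore never vanishes, and $q_{k+1,N}$ has a zero between any two zeros of $q_{k,N}$. This gives $\tau_j^{k+1,N}>\tau_j^{k,N}$ for $j\ge k+1$, so it is enough to consider $k=1$.

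By (5.2) and (2.3), $q_{1,N}$ converges as $N\to\infty$, locally uniformly in $s>0$ and weakly in $L^2$, to the function $q$ with Laplace transform

$$Q(\lambda)=\frac1{1-\lambda}\,\frac{\sin\pi\sqrt\lambda}{\sinh\pi\sqrt\lambda}.$$

The coefficients of $q$ are the residues of $Q$, that is,

$$q(s)=\frac2\pi\sum_{n=1}^\infty\frac{(-1)^{n+1}\,n\sinh\pi n}{1+n^2}\,e^{-n^2s}.$$

Differentiate the Poisson formula

$$\sum_{n\in\mathbb Z}e^{zn-n^2s}=\sqrt{\pi/s}\,\sum_{j\in\mathbb Z}e^{(z+2\pi ij)^2/(4s)}$$

with respect to $z$ and set $z=\pi(1+i)$. As $s\to0+$ the terms $j=0,-1$ dominate. With $\vartheta(s)=\pi^2/(2s)+\pi/4$ we obtain

$$q'(s)-q(s)=\frac1\pi\sum_{n\in\mathbb Z}n\,e^{\pi(1+i)n-n^2s}=\sqrt{2\pi}\,s^{-3/2}\Big(\cos\vartheta(s)+O(e^{-2\pi^2/s})\Big).$$

Multiplying by $e^{-s}$ and integrating by parts twice, we find

$$q(s)=C_0e^s-\frac{2\sqrt{2\pi}}{\pi^2}\,s^{1/2}\sin\vartheta(s)+O(s^{3/2}).$$

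The constant is $C_0=q(0+)=\lim_{\lambda\to+\infty}\lambda Q(\lambda)=0$.

Thus $q$ alternates in sign at the points $\xi_j=\pi/(2j+\frac12)$ for all $j$ from some $j_1\ge1$ on. For large $N$, $q_{1,N}$ alternates in sign at $\xi_{j_1},\dots,\xi_{j_1+J}$. Hence $\tau_j^{1,N}>\xi_{j_1+j}$ for $j\le J$, and we may take $j_0=j_1+1$. ∎

*Proof of Theorem 5.1.* Using (5.1), fix $k$ such that $s_j<\pi/(2(j+j_0))$ for $j\ge k$. By (5.2) and (2.3) there is $t_0>T$, independent of $N$, such that

$$q_{k,N}(s)\ge\tfrac12e^{-k^2s}\qquad(s\ge t_0).\tag{5.3}$$

Given $J>k$, choose $N>J$ as in Lemma 5.3, and write $q=q_{k,N}$ and $\tau_j=\tau_j^{k,N}$. Constants below do not depend on $J$ or $N$.

Let $Z$ be the list of $N-k$ numbers

$$\rho_j=s_j\quad(k\le j\le J),\qquad\rho_j=\min(\tau_j,s_J)\quad(J<j\le N-1).$$

We have $\rho_j\le\tau_j<t_0$ for all $j$, and $\rho_j\ge s_J$ whenever $\rho_j\ne\tau_j$. For $1\le i\le k$, let $p_i\in\mathcal P(i,N-k+i)$ have zeros $Z$ and satisfy $p_i(t_0)=1$.

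Move the zeros of $q$ one at a time from $\tau_j$ to $\rho_j$, applying Lemma 5.2(a) at each step. Then apply Lemma 5.2(b) to each pair $p_i,p_{i+1}$. The result is

$$|p_i(s)|\le|p_k(s)|\le\frac{|q(s)|}{q(t_0)}\le C|q(s)|\qquad(0<s\le s_J,\ 1\le i\le k).\tag{5.4}$$

We next show that the $p_i$ are uniformly linearly independent. The derivative of $e^{i^2s}p_i(s)$ has at most $N-k-1$ real zeros. By Rolle's theorem they all lie in $[\min Z,\max Z]\subset(0,T)$. Therefore $e^{i^2s}p_i(s)$ is positive and increasing in $s\ge T$. It follows that

$$a_i(p_i)\ge1,\qquad 0<p_i(s)\le e^{k^2t_0}\quad(T\le s\le t_0).$$

By the translated form of (2.3), the matrix $\{a_n(p_i)\}_{n,i\le k}$ has bounded entries. It is triangular with diagonal entries at least 1, so its inverse is bounded as well.

Choose $P=\sum_{i=1}^k\alpha_ip_i$ with $\sum|\alpha_i|=1$, vanishing at the $k-1$ points $s_1,\dots,s_{k-1}$. By the preceding paragraph,

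$$\max_{n\le k}|a_n(P)|\ge c>0 .\tag{5.5}$$

We have prescribed $N-1$ zeros of $P\in\mathcal P(1,N)$, so it has no others. Its zeros in $(s_J,\infty)$ are thus $s_1,\dots,s_{J-1}$, all simple, and $Pv$ has constant sign in $(s_J,T)$.

Let $|w|\le1$ have the same moments as $v$, and set $g=v-w$. Then $gv\ge0$, $|g|\le2$ and $\int_0^TgP\,ds=0$. By (5.4) and (5.2),

$$\int_{s_J}^T|gP|\,ds=\Big|\int_0^{s_J}gP\,ds\Big|\le C\int_0^{s_J}|q|\,ds\le Cs_J^{1/2}.\tag{5.6}$$

Suppose $g\ne0$. For some $\eta>0$ we have $|g|\ge\eta$ in a subset of $(\eta,T)$ of measure at least $2\eta$. When $s_J<\eta$, (5.6) implies that $|P|\le Cs_J^{1/2}$ in a subset of $(0,T)$ of measure at least $\eta$. By (C), a bound of the same form holds in $s\ge T$. The translated form of (2.3) then gives

$$\max_{n\le k}|a_n(P)|\le Cs_J^{1/2},$$

which contradicts (5.5) for large $J$. ∎

**6. Failure of the maximum principle from the threshold on.** Condition (5.1) is unaffected by the insertion of finitely many switching points. We use this to prescribe the chattering set, while keeping the asymptotics of the moments.

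**Theorem 6.1.** *Assume (2.1), and let $\zeta=0$ and $M=E$. Let $T>0$, let $2^{7/4}\le\Gamma<\infty$, and let $F$ be a closed subset of $[0,T]$ containing $T$. There exists a target $\bar y$ such that:*

*(a) $\gamma(\bar y)=\Gamma$;*

*(b) the optimal time is $T$, and the optimal control $\bar u$ is unique and satisfies $|\bar u|=1$ a.e.;*

*(c) the chattering set of $\bar u$ is $F$.*

*If $F\ne\{T\}$, then $\bar u$ does not satisfy the maximum principle, even with the integrability of $p$ waived.*

The restriction $T\in F$ is necessary, by the last step in the proof of Corollary 4.2(a).

For a measurable $v:(0,T)\to\{-1,1\}$, let $\Delta(v)$ be the supremum of $\|v-w\|_{L^1(0,T)}$ over all $|w|\le1$ with the same moments as $v$. Thus $v$ is determinate if and only if $\Delta(v)=0$.

**Lemma 6.2.** *If $v$ is determinate, $|v_j|=1$ and $v_j\to v$ in $L^1(0,T)$, then $\Delta(v_j)\to0$.*

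*Proof.* Let $|w_j|\le1$ have the same moments as $v_j$. Every weak\* limit point of $\{w_j\}$ has the moments of $v$, so $w_j\to v$ weakly\*. Hence $\|v_j-w_j\|_1=T-\int_0^Tv_jw_j\,ds\to0$. ∎

*Proof of Theorem 6.1.* Define $\beta\ge0$ by $\Gamma=2^{7/4}e^{\pi\beta/4}$. Apply Lemma 3.3, with $\delta<T$ sufficiently small, to

$$\psi(s)=\beta\log(1/s)+\log\log(1/s),$$

using principal branches. We have $\operatorname{Im}\psi(\omega\rho_n)\to\pi\beta/4$. The real part of $\psi(\omega\rho_n)$ tends to infinity with increments tending to zero, so it accumulates at every value modulo $2\pi$. Let $v_0=v_\psi$ in $(0,\delta)$ and $v_0=1$ in $[\delta,T)$. The extension changes the moments by $O(e^{-\delta n^2})$, and (3.1) gives

$$\limsup_{n\to\infty} n^{3/2}e^{\pi n}|m_n(v_0)|=\Gamma .\tag{6.1}$$

The switching points of $v_0$ satisfy $\theta(s_j)=\pi j+\text{const}$ for large $j$. Therefore

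$$\frac\pi{2s_j}-j=\frac{\psi(s_j)}\pi+\text{const}\to+\infty,$$

which is (5.1).

Let $F'=\{T-t:t\in F\}$, and choose a sequence $\{x_j\}_{j\ge1}\subset(0,T)$ whose set of cluster points is $F'$. We construct $v_1,v_2,\dots$ inductively. Given $v_{j-1}$, select a nondegenerate compact interval

$$I_j\subset(x_j/2,T)\cap(x_j-1/j,\,x_j+1/j)$$

in which $v_{j-1}$ is constant. Obtain $v_j$ by reversing the sign of $v_{j-1}$ in the middle third of $I_j$.

Each $v_j$ satisfies (5.1), so it is determinate by Theorem 5.1. By Lemma 6.2 there is $\eta_j>0$ such that

$$|v|=1,\quad\|v-v_j\|_1\le\eta_j\quad\Longrightarrow\quad\Delta(v)\le1/j .\tag{6.2}$$

The intervals can be taken as short as we wish, and we require

$$|I_j|\le2^{-j}\min\big\{e^{-8/x_j},\ \eta_1,\dots,\eta_{j-1},\ |I_1|,\dots,|I_{j-1}|\big\}.\tag{6.3}$$

Then $v_j$ converges in $L^1$ to a function $v$ with values $\pm1$, and

$$\operatorname{meas}\{v\ne v_j\}\le\tfrac13\sum_{l>j}|I_l|\le\tfrac16\min(\eta_j,|I_j|)\qquad(j\ge1).\tag{6.4}$$

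Set $\bar u(t)=v(T-t)$ and $\bar y=y(T,\bar u)$. By (6.2) and (6.4), $\Delta(v)=0$. This proves (b), by the observation at the start of Section 5.

Since $8/x+n^2x/2\ge4n$ for $x>0$, (6.3) gives

$$|m_n(v)-m_n(v_0)|\le\sum_{j\ge1}|I_j|\,e^{-n^2x_j/2}\le e^{-4n}.$$

As $c_n/b_n=m_n(v)$ and $4>\pi$, (a) follows from (6.1).

By (6.4), $v$ agrees with $v_j$ on a set of positive measure in each third of $I_j$. A step function equal to $v$ a.e. in $I_j$ must therefore jump twice there. Every neighborhood of a point of $F'$ contains arbitrarily short intervals $I_j$, so $v$ chatters at that point. A point outside $F'$ is different from $0$ and has a neighborhood meeting only finitely many $I_j$, so $v$ is a step function near it. This proves (c).

Finally, suppose (4.1)–(4.3) hold with $(\mu,p)\ne0$. Since $M=E$, we have $\mu=0$. Then $\bar u(t)=-\operatorname{sign}p(T-t)$ with $p\ne0$ analytic in $s>0$, which forces $F=\{T\}$. ∎

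**7. Final observations.**

**Remark 7.1.** Theorem 3.1 cannot be improved. Let $w$ be bounded with compact support and $|w|\le\kappa$ near $0$, where $\kappa>0$. Then

$$\liminf_{n\to\infty}\,(-1)^nn^{3/2}e^{\pi n}m_n(w)\le2^{7/4}\kappa .$$

Otherwise the restriction of $w/\kappa$ to a short interval $(0,\delta)$ could replace $v_\psi$ in the proof of Theorem 3.1. Theorem 4.1 would then hold with a constant larger than $2^{7/4}$, contrary to Theorem 6.1. In particular, if $\lambda_n\to\infty$, however slowly, no bounded function with compact support has the moments $(-1)^n\lambda_nn^{-3/2}e^{-\pi n}$.

**Remark 7.2.** Take $\Gamma=2^{7/4}$ and $F=[0,T]$ in Theorem 6.1. Then $\bar u$ is not a.e. constant in any interval, so (4.2) cannot hold in any subinterval with a continuous $\sigma\not\equiv0$. For full control, Fattorini [8, §4] recovers the maximum principle for arbitrary targets by stopping the trajectory early; that device is thus unavailable for (1.1). Yet for every $0<\kappa<1$ the target $\kappa\bar y$ is reachable, and its optimal controls satisfy the maximum principle by Theorem 4.1. The example persists under any state constraint whose interior contains the closed ball of center $0$ and radius $T\|b\|$.

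**Remark 7.3.** Without state constraints, the proofs use only the moment equations (2.2) and assumption (2.1); the trajectory factor is simply omitted in the separation argument. They apply equally to the boundary control system $y_t=y_{xx}$, $y(t,0)=u(t)$, $y(t,\pi)=0$, with $|u|\le1$ and $\zeta,\bar y\in L^2(0,\pi)$. There $b_n=2n/\pi$, and the threshold for $\limsup n^{1/2}e^{\pi n}|c_n|$ is $2^{11/4}/\pi$.

**Remark 7.4.** The condition $\gamma(\bar y)<2^{7/4}$ is sharp as a decay condition, but it is not necessary for an individual target. For instance, $\bar u\equiv1$ is time optimal from $\zeta=0$ and satisfies the maximum principle, although its target has $\gamma(\bar y)=\infty$. We do not characterize all targets for which the principle holds. Our computations also use the exact eigenvalues $n^2$, and we have not treated variable coefficients.
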